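# Reacquisition Between Two Identical Dubins Cars: The Evader Cannot Force a Permanent Escape from a Forward Conic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz studied how fast a Dubins car can leave the conic field of view of an identical car. We ask whether such an escape can be made permanent. The cars are points with unit speed and unit turn radius in an empty plane. The cone points forward and has any half-angle $\phi_d\in(0,\pi/2)$, and both players know the state at all times. We describe in closed form a compact set of states, disjoint from the interior of the cone, from which the evader can avoid ever being seen. From every other state, the pursuer can force infinitely many sightings, less than $4\pi$ time units apart. An evader that starts in view therefore cannot force a blackout of two turning periods, however narrow the cone. The constant $4\pi$ cannot be replaced by a number below $2\pi$. Part of the barrier that Ruiz discarded for lying outside the cone turns out to lie on the boundary of the hiding set.

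## 1 Introduction

A robot that loses sight of its target has not necessarily failed, since it may find the target again. Surveillance games usually ignore this possibility and stop at the first loss of visibility. Ruiz [1] studied such a game between two identical Dubins cars, one of which carries a forward-looking conic sensor. He derived strategies for the last moments before the escape. He also observed that Isaacs' construction of the barrier [2] gives trajectories that run outside the cone, and he left their analysis open.

We let the play continue after the escape and determine how much more the evader can achieve. A permanent escape looks plausible, because a car that settles on the tail of an identical car cannot be shaken off. We show that an evader in view can never force its way into such a position. The number of sightings that the pursuer can guarantee is either zero or infinite, and we find exactly where it is zero. As in [1], the cars are points, the cone is convex, and the players have perfect information.

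The proofs use explicit strategies and the projection of the relative position on a fixed direction. They require no numerical computation.

Section 2 reviews earlier work, and Section 3 defines the game. The hiding set is introduced in Section 4, and the players' maneuvers are built in Section 5. Section 6 proves the main theorem. Section 7 returns to the barrier of [1] and bounds the blackout time from below. Section 8 concludes.

## 2 Related work

The closest work is [1], whose model we keep. Its game ends when the evader leaves the cone, so its strategies say nothing about later events. The same is true of the conic games with an omnidirectional evader, studied for a Dubins pursuer in [3] and recently for a Reeds–Shepp pursuer in [4, 5].

Two identical cars also appear in the capture game of Merz [6] and in Greenfeld's surveillance game with a circular sensor [7]. In [8], controlled invariance gives sufficient conditions for a follower with adjustable speed to keep a leader in view. These works ask whether a set is reached, or left, once. Our pursuer must return to the cone indefinitely, so no sighting may cost it the ability to obtain the next one.

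Forcing a first sighting is related to aerial combat games. Olsder and Breakwell [9] use a computer program to find the winning regions when each player tries to bring the other in front of it and within lethal range. Davidovitz and Shinar [10] treat identical cars with missile firing envelopes. Those games have two targets and end at the first success. We are not aware of an earlier solution of the repeated problem.

Three of our devices are classical. Following the opponent's track goes back at least to Cockayne [11], mirroring the opponent is a standard pursuit tactic, and the auxiliary car in Section 6 is in the spirit of the guides of Krasovskii and Subbotin [12].

### 2.1 Contributions

For every $\phi_d\in(0,\pi/2)$, under perfect information:

- We find the exact set of states from which the evader can stay unseen forever. The largest distance between the cars on this set is $3\pi/2-\phi_d+\cos\phi_d$.
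- From every other state, the pursuer forces infinitely many sightings with gaps below $4\pi$. No bound below $2\pi$ holds for all these states.
- We identify the points where the hiding set touches the edges of the cone. The barrier trajectories of [1] on which the cars turn in opposite directions extend to periodic motions that never enter the cone's interior.

## 3 Problem definition

Angles are measured clockwise, and $\mathbf n(\psi)=(\sin\psi,\cos\psi)$. The pursuer $P$ and the evader $E$ move by
$$\dot P=\mathbf n(\psi_p),\quad \dot\psi_p=u,\qquad \dot E=\mathbf n(\psi_e),\quad \dot\psi_e=v,$$
with measurable controls $u,v\in[-1,1]$. In the notation of [1], $u=-\nu_p$ and $v=-\nu_e$. The cars may pass through the same point.

Write $z=E-P=r\,\mathbf n(\psi_p+\phi)$ and $\theta\equiv\psi_e-\psi_p \pmod{2\pi}$. The state is $(x,y,\theta)$, where $x=r\sin\phi$ and $y=r\cos\phi$. It satisfies
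$$\dot x=-uy+\sin\theta,\qquad \dot y=ux-1+\cos\theta,\qquad \dot\theta=v-u. \tag{1}$$
For $r>0$, put $\omega=\phi-\theta/2$. Then $\dot r=\cos(\theta-\phi)-\cos\phi$ and
$$\dot\phi=-u+\frac2r\sin\frac\theta2\cos\omega,\qquad \dot\omega=-\frac{u+v}2+\frac2r\sin\frac\theta2\cos\omega. \tag{2}$$

The evader is *seen* when it is in the open cone $r>0$, $|\phi|<\phi_d$. There is *contact* when it is in the closed cone, apex included.

A strategy is a nonanticipative map from the opponent's control to the player's own. It has *delay* $\delta>0$ if its output up to time $t+\delta$ depends only on its input up to time $t$. A delayed strategy can be played against any strategy of the opponent.

Throughout, let
$$\beta=\frac\pi2-\phi_d,\qquad L=\pi+\beta+\sin\beta<\frac{3\pi}2+1,\qquad T=\frac{7\pi}2+1<4\pi .$$
Given real representatives of the headings and a fixed direction $\mu\in\mathbb R$, set
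$$p=\psi_p-\mu,\quad e=\psi_e-\mu,\quad b=\frac{p+e}2,\quad q=\frac{p-e}2,\quad Z=z\cdot\mathbf n(\mu).$$
Then $Z=r\cos(p+\phi)$ and $\dot Z=\cos e-\cos p$. In particular,
$$\text{if } |p|\le\beta,\text{ then } Z\ge0 \text{ at a contact, and } Z>0 \text{ when the evader is seen.} \tag{3}$$

## 4 The hiding set

Let $S(s)=\sin s$ for $s\le\pi$ and $S(s)=\pi-s$ for $s\ge\pi$. Note that $S\le\sin$. Define
$$k(\ell)=\begin{cases}2\sin(\ell/2),&0\le\ell\le2\beta,\\ \sin\beta+S(\ell-\beta),&\ell\ge2\beta.\end{cases}$$
Thus $k(\ell)=L-\ell$ for $\ell\ge\pi+\beta$, $k\ge0$ on $[0,L]$, and
$$k'(\ell)=\cos\min\{\max(\ell/2,\ell-\beta),\pi\}. \tag{4}$$

Let $H(q,b)$ be even in each variable and given for $q,b\in[0,\pi]$ by
$$H(q,b)=\begin{cases}
k(2q)-2\sin q\cos b, & b\le q-\beta, &\text{(I)}\\
\sin\beta-S(2b+\beta)+2\cos q\sin b, & q-\beta\le b\le\pi-q, &\text{(II)}\\
L-2q-2\sin q\cos b, & b\ge\pi-q. &\text{(III)}
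\end{cases}$$
The formulas and their $b$-derivatives agree where the ranges meet. If $2q\ge\pi+\beta$, then (I) and (III) coincide and cover all $b$.

**Definition.** The *hiding set* $\mathcal H$ consists of the states whose headings have representatives with $|q|<\pi$ such that
$$Z\le H(q,b)\quad\text{for every }\mu\text{ with }|b|\le\pi. \tag{5}$$

For fixed $q$, these inequalities confine $z$ to a compact convex set. If $2|q|\ge\pi+\beta$, adding those for $b=0$ and $b=\pi$ gives $2|q|\le L$, and both are equalities when $2|q|=L$. Hence $\mathcal H$ is compact.

**Lemma 1.** *The evader is not seen at any state of $\mathcal H$.*

*Proof.* If $|q|\le\beta$, take $b=0$. Then $|p|\le\beta$ and $H=0$. Otherwise take $p=\beta\operatorname{sgn}q$. Then (I) gives $H=S(2|q|-\beta)-\sin(2|q|-\beta)\le0$. In both cases apply (3). ∎

## 5 Motion strategies

### 5.1 The evader's strategy

Call a state a *shadow state* if, for some $\ell\in[0,L]$, the evader has a path of duration $\ell$ that ends with the pursuer's present heading at a point $P+d$ with $|d|\le k(\ell)$.

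**Lemma 2.** *From a shadow state, the evader can avoid ever being seen.*

*Proof.* The evader follows the given path and then repeats the pursuer's control with delay $\ell$. Extend the pursuer's motion to $[-\ell,0]$ by that path translated by $-d$. Then $E(t)=P(t-\ell)+d$, so
$$z(t)=d-\int_{t-\ell}^t\mathbf n(\psi_p(s))\,ds .$$

Fix $t$ and let $I=\psi_p([t-\ell,t])$. If $|I|\le2\beta$, let $\mu$ be the midpoint of $I$. Otherwise let $\mu$ be the midpoint of a subinterval of length $2\beta$ that contains $\psi_p(t)$. In both cases $|p(t)|\le\beta$.

For $s\in[0,\ell]$, put $\rho=\max(s/2,s-\beta)$. Either $I\subset[\mu-\rho,\mu+\rho]$, or these two intervals overlap in length at least $s$. Since $\psi_p$ is 1-Lipschitz, $|p|\le\rho$ on a subset of $[t-\ell,t]$ of measure at least $s$. By (4), the decreasing rearrangement of $\cos p$ on $[t-\ell,t]$ is at least $k'$. Therefore
$$Z(t)=d\cdot\mathbf n(\mu)-\int_{t-\ell}^t\cos p\,ds\le|d|-k(\ell)\le0, \tag{6}$$
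and (3) applies. ∎

**Lemma 3.** *A state that satisfies (5), with equality for some $\mu$, is a shadow state.*

*Proof.* Let $Z^\perp=z\cdot\mathbf n(\mu+\pi/2)$. As $\mu$ varies, $dZ/db=-Z^\perp$. The $2\pi$-periodic extension of $H(q,\cdot)$ is $C^1$, except for a corner at $b=0$ when $|q|<\beta$. Equality in (5) therefore gives $Z^\perp=-\partial_bH$ away from the corner, and $|Z^\perp|\le2(\cos q-\cos\beta)$ at the corner.

It suffices to find $\ell\le L$ and a 1-Lipschitz function $\eta$ on $[0,\ell]$, running from $e$ to $p$, such that
$$\int_0^\ell\cos\eta=k(\ell)-H,\qquad\int_0^\ell\sin\eta=-Z^\perp. \tag{7}$$
Indeed, the path with heading $\mu+\eta$ then ends at $P+k(\ell)\mathbf n(\mu)$.

By negating or reversing $\eta$, we may assume that $q,b\ge0$, and that $Z^\perp\le0$ at the corner. In the following table, $\eta$ rises and falls at unit rate.

| Case | $\eta$, starting at $e$ | $\ell$ | $\int\cos\eta$ | $\int\sin\eta$ |
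|---|---|---|---|---|
| (I) | rise to $p$ | $2q$ | $2\sin q\cos b$ | $2\sin q\sin b$ |
| (II) | rise to $\gamma=\min(2b+\beta,\pi)$, wait for time $2b+\beta-\gamma$, fall to $p$ | $\gamma+\beta$ | $\sin\gamma+S(2b+\beta)-2\cos q\sin b$ | $2\cos q\cos b-2\cos\gamma$ |
| (III) | rise to $\pi$, wait for time $L-2q$, rise to $p$ | $L$ | $2\sin q\cos b-L+2q$ | $2\sin q\sin b$ |
| corner | rise to some $\gamma\in[q,\beta]$, fall to $p$ | $2\gamma$ | $2\sin\gamma$ | $2\cos q-2\cos\gamma$ |

Each row gives (7), the last one for a suitable $\gamma$. ∎

### 5.2 Angles used by the pursuer

Let $\mathcal M$ be the set of states with $r=0$ or $\cos\omega=0$. On $\mathcal M$ the cars are mirror images of each other. Put
$$\mathcal B=\mathcal M\cup\{\theta\equiv0,\ y\ge0\}.$$
The control $u=-v$ keeps $r\cos\omega$ constant, because it fixes the mean heading and $r\cos\omega=\pm Z$ for $b=0$. The control $u=v$ keeps $\theta\equiv0$ until $y=0$, where the state is in $\mathcal M$. So the pursuer can hold the state in $\mathcal B$ as long as it wishes.

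From now on we tie the real value of $\theta$ to the headings by
$$\theta=2\pi+e-p,\qquad\text{so that}\qquad Z=-r\cos(\omega+b). \tag{8}$$
Adding $2\pi$ to $\theta$ reverses the sign of $\cos\omega$. Hence a state outside $\mathcal B$ has unique real values $\theta\in(0,4\pi)$ and $\phi$ with $|\omega|<\pi/2$. We call them the *standard angles*. They vary continuously outside $\mathcal B$. A reflection of the plane preserves $Z$ and acts on them by
$$(p,e,\theta,\phi)\mapsto(-p,-e,4\pi-\theta,2\pi-\phi).$$

Comparing (2) with the constant function $\pi/2$ gives the following fact.

**(P)** *While $u=1$ and $r>0$, $\theta$ does not increase, and each of the inequalities $\omega\le\pi/2$ and $\omega<\pi/2$ persists.*

**Lemma 4.** *Suppose that $\phi\theta\le0$ and $2|\phi|+|\theta|\le\pi$ for some real values of the angles. Then a hard turn toward the evader gives contact within time $\max(|\phi|-\phi_d,0)\le\beta$.*

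*Proof.* By symmetry, let $\phi>\phi_d$, $\theta\le0$ and $u=1$. Until contact, (P) gives $0<\omega\le\pi/2$ and $-\pi<\theta\le0$. So $\dot\phi\le-1$ by (2). ∎

### 5.3 The final turn

On the set $D=\{(p,e):-\pi\le p\le\beta,\ p-2\pi\le e\le-p\}$, define
$$\hat e=|e+\pi|-\pi,\qquad a=\min(\hat e,\beta),\qquad G=\sin\beta-\sin p-\sin a-S(\beta-p-a).$$
We have $\cos\hat e=\cos e$ and $-\pi\le\hat e\le-p$ on $D$. Substitution shows that $G=0$ in each of the cases $a=\beta$, $p=\beta$, $e=-p$ and $e=p-2\pi$.

**Lemma 5.** *Let $r>0$, $\phi\ge0$, $(p,e)\in D$ and $Z\ge G$. Let the pursuer play $u=1$.*

*(a) If $\theta\le\pi$ and $\omega\le\pi/2$, contact occurs by the time $p=\beta$.*

*(b) Suppose that the state is outside $\mathcal B$ and the angles are standard. By the time $p=\beta$, either the standard angle $\phi$ is in $[0,\phi_d]$ or the state reaches $\mathcal B$. If it reaches $\mathcal B$ first, and $p\ge0$ at that moment, then $y\ge0$.*

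*Proof.* While $(p,e)\in D$, almost everywhere
$$\frac d{dt}(Z-G)=\cos e+\dot a\cos a-(1+\dot a)S'(\beta-p-a). \tag{9}$$
Where $a<\beta$, this equals $(1+\dot a)\bigl(\cos a-S'(\beta-p-a)\bigr)$. It is nonnegative because $|\dot a|\le1$ and $|a|\le\min(\beta-p-a,\pi)$. Where $a=\beta$, we have $\dot a=0$ almost everywhere, and (9) equals $\cos\hat e-\cos p$. This is nonnegative because $\beta\le\hat e\le-p\le\pi$. So $Z\ge G$ persists.

Suppose that $r>0$ and $\phi>\phi_d$ up to and including the time when $p=\beta$. In case (b), suppose also that $\mathcal B$ is avoided. Consider the first time at which $e=-p$, $p=\beta$ or $e=p-2\pi$. At that time $Z\ge0$.

- If $e=-p$, then $\theta=2\pi-2p>\pi$, so we are in case (b). But then (8) gives $Z=-r\cos\omega<0$.
- If $p=\beta$ and $e<-\beta$, then $\phi\le(\theta+\pi)/2<3\pi/2-\beta$. Hence $\pi/2<p+\phi<3\pi/2$, and again $Z<0$.
- If $e=p-2\pi$, then $\theta=0$ and $\phi\le\pi/2$. Now $Z\ge0$ gives $p+\phi\le\pi/2$, that is, $\phi-\phi_d\le\beta-p$. By Lemma 4, $r=0$ or $\phi=\phi_d$ by the time $p=\beta$.

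Each case is a contradiction.

For the last assertion, the first case shows that $e\le-p$ until $\mathcal B$ is reached. If $p\ge0$ then, we have $\theta\le2\pi$. We need only consider a state of $\mathcal M$ with $r>0$. There (P) forces $\omega=-\pi/2$, so $0\le\phi=(\theta-\pi)/2\le\pi/2$. ∎

For $0\le\theta\le\pi$, put
$$F=y+\theta-\sin\theta,\qquad c=2\pi-L=\pi-\beta-\sin\beta\in(\pi/2-1,\pi).$$

**Lemma 6.** *Let $r>0$, $0\le\theta\le\pi$, $\phi\ge0$ and $\omega\le\pi/2$. Then $u=1$ gives contact within time $\pi+\beta$ if either*

*(i) $y\le0$ and $F\le c$, or*

*(ii) $\theta\le\pi-\beta$ and $x\ge2(1-\cos\theta)$.*

*Proof.* We check that $Z\ge G$ and use Lemma 5(a).

For (i), take $p=-\pi$. Then $Z=-y$ and $\hat e=\pi-\theta$. So $G=0$ if $\theta\le\pi-\beta$, and $G=\theta-\sin\theta-c$ otherwise.

For (ii), take $p=-\pi/2$. Then $Z=x$ and $\hat e=\pi/2-\theta$. So $G=0$ if $\theta\le\phi_d$. Otherwise
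$$G=1-\cos\theta+2\sin\tfrac\theta2\sin\bigl(\tfrac\theta2-\phi_d\bigr)\le2(1-\cos\theta).\qquad∎$$

### 5.4 Preparing the final turn

**Lemma 7.** *From $\mathcal B$, the pursuer can force contact within time $L+\beta$, and within time $\beta$ if $y\ge0$.*

*Proof.* Assume $r>0$. On $\mathcal M$ we may, at each instant, reflect so that $0\le\phi\le\pi$ and take $\theta=2\phi-\pi$. If $y\ge0$, Lemma 4 applies on both parts of $\mathcal B$.

If $y<0$, the pursuer plays $u=-v$ while $F>c$. As long as $y<0$ and $F>c$, we have $\theta>\pi/2$, and hence
$$\dot r=2\sin\tfrac\theta2\ge\sqrt2,\qquad y=-r\sin\tfrac\theta2\le-r/\sqrt2 .$$
Thus $y<-t$ and $F<\pi-t$ after time $t$. This phase therefore lasts at most $\pi-c=\beta+\sin\beta$. Then Lemma 6(i) applies. ∎

**Lemma 8.** *Let $r>0$, $0<\theta\le\pi-\beta$, $|\omega|<\pi/2$ and $F\le c$. The pursuer can force contact within time $5\pi/2+1+\beta$.*

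*Proof.* If $\phi\le0$, use Lemma 4. Otherwise $x>0$, and the pursuer drives straight while $y>0$ and $x<2(1-\cos\theta)$.

By (1), $\dot F=(v-1)(1-\cos\theta)\le0$. So $y>0$ implies $\theta<\pi-\beta$. Also $\dot x=\sin\theta$, so $x$ increases and $\theta$ stays positive.

When $\theta\le\pi/2$, we have $x<2$ and $\dot x\ge\sqrt{1-(1-x/2)^2}$. The total time spent with $\theta\le\pi/2$ is therefore at most
$$\int_0^2\frac{dx}{\sqrt{1-(1-x/2)^2}}=\pi .$$
When $\theta\ge\pi/2$, we have $0<y\le c-\pi/2+1<\pi/2+1$ and $\dot y\le-1$. Since $y$ never increases, the time spent with $\theta\ge\pi/2$ is less than $\pi/2+1$.

So the straight run ends within time $3\pi/2+1$, and then Lemma 6 applies. ∎

### 5.5 The opening turn

**Lemma 9.** *Consider a state outside $\mathcal B$, with standard angles and $q\ge0$, and a direction $\mu$ such that*
$$Z\ge k(p-e)-\sin p+\sin e. \tag{10}$$

*(a) If $\beta\le p\le\pi$ and $e\le-\beta$, the pursuer can force a contact by time $T$. If moreover $p=\beta$, it can force one at a time in $[\beta,T]$.*

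*(b) If $|p|\le\pi$ and $p-e\ge\pi+\beta$, it can force a contact by time $5\pi+1$.*

*Proof.* The pursuer plays $u=1$ until the state reaches $\mathcal B$, or $p=\pi$, or, in case (a), $e=-\beta$. This takes at most $\pi-\beta$ in (a) and $2\pi$ in (b). The difference between the two sides of (10) has derivative
$$(1-v)\bigl(\cos e-k'(p-e)\bigr).$$
In (a) this is nonnegative by (4), since $\beta\le-e\le p-e-\beta$. In (b) it is nonnegative because $p-e$ does not decrease, so $k'=-1$. Hence (10) persists. There are three possible endings.

*The state reaches $\mathcal B$.* The pursuer holds it there until time $\beta$, if necessary, and applies Lemma 7. The total time is at most $\pi+L<T$ in (a), and at most $2\pi+L+\beta<5\pi+1$ in (b).

*The turn ends outside $\mathcal B$ with $p=\pi$.* Then $\theta=\pi+e\le\pi-\beta$ and $Z=-y$, so (10) reads $F\le c$. Lemma 8 gives the stated upper bounds. If initially $p=\beta$, the turn alone took $\pi-\beta>\beta$.

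*In case (a), the turn ends outside $\mathcal B$ with $e=-\beta$ and $p=\gamma\in[\beta,\pi)$.* Now (10) reads $Z\ge0$, and the pursuer reverses its turn. After a reflection, $(p,e)=(-\gamma,\beta)\in D$, $G=0$, $\theta\ge2\pi+2\beta$ and $\phi>0$. So Lemma 5(b) applies. Counting from the start of the opening turn, the reflected $p$ would reach $0$ at a time in $[\beta,2\pi-\beta]$, and would reach $\beta$ by time $2\pi$.

- If $\phi$ reaches $\phi_d$ outside $\mathcal B$, then $\theta<2\pi-2\beta$. Since $|\dot\theta|\le2$, this contact occurs at a time in $[2\beta,2\pi]$.
- If $\mathcal B$ is reached with $p<0$, the pursuer proceeds as in the first ending. The total time is at most $2\pi+L<T$.
- If $\mathcal B$ is reached with $p\ge0$, then $y\ge0$. Lemma 7 gives contact at a time in $[\beta,2\pi+\beta]$. ∎

All these maneuvers use controls in $\{0,\pm1,\pm v\}$ and switch finitely often, at fixed times or at hitting times of closed sets. They are therefore nonanticipative strategies.

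## 6 Solving the decision problem

**Proposition 10.** *From any state of contact, the pursuer can force another contact at a time in $[\beta,T]$.*

*Proof.* In $\mathcal B$, hold the state there for time $\beta$ and use Lemma 7.

Otherwise take standard angles and reflect so that $\theta\le2\pi$. Then $-\pi/2<\phi<3\pi/2$, so contact means $|\phi|\le\phi_d$. Since $\omega>-\pi/2$, this gives $\theta<2\pi-2\beta$. Choose $\mu$ with $p=\beta$. Then $e<-\beta$, and $Z\ge0$ by (3). The right side of (10) equals $S(-e)-\sin(-e)\le0$. So Lemma 9(a) applies. ∎

**Proposition 11.** *From any state outside $\mathcal H$, the pursuer can force a contact by time $5\pi+1$.*

*Proof.* In $\mathcal B$, use Lemma 7. Otherwise take standard angles and reflect so that $q\ge0$. If $\phi\le0$, use Lemma 4. So let $\phi>0$, and choose $\mu$ with $|b|\le\pi$ and $Z>H(q,b)$. Recall that $2\sin q\cos b=\sin p-\sin e$.

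If $2q\ge\pi+\beta$, then (10) holds. Shift $\mu$ by a multiple of $2\pi$ so that $|p|\le\pi$, and use Lemma 9(b).

If $2q<\pi+\beta$, we distinguish the three formulas for $H$.

(I) Here $\beta\le p<\pi$, $e\le-\beta$, and (10) holds. Use Lemma 9(a).

(II) If $b>0$, reflect once more, which keeps $\phi>0$. Then $b\le0$ and $p,e\in[-\pi,\beta]$. So $(p,e)\in D$, $a=e$ and $G=H$.

(III) Shift $\mu$ by $2\pi$, if necessary, so that $e\le-\pi\le p$. Then $(p,e)\in D$, $a=-2\pi-e$ and $\beta-p-a=\beta+2\pi-2q>\pi$. So $G=L-2q-\sin p+\sin e=H$.

In cases (II) and (III), apply Lemma 5(b), followed if necessary by Lemma 7. Contact occurs within time $\pi+L+2\beta<T$. ∎

**Theorem 12.** *Let $0<\phi_d<\pi/2$. Exactly one of the following holds for each initial state.*

*(i) The state is in $\mathcal H$, and the evader has a strategy with which it is never seen.*

*(ii) The state is not in $\mathcal H$, and there are $\delta,\sigma>0$ and a pursuer strategy with delay $\delta$ that has the following property. Against every evader control there are times $t_1<t_2<\cdots$ with*
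$$t_1\le5\pi+1,\qquad \beta\le t_{n+1}-t_n\le T<4\pi,$$
*such that the evader is seen throughout each interval $[t_n,t_n+\sigma]$.*

*If the evader is seen initially, then (ii) holds with $t_1=0$.*

*Proof.* (i) The evader drives straight until an inequality in (5) becomes an equality. Until then the state stays in $\mathcal H$, so the evader is not seen, by Lemma 1. From that moment on, Lemmas 3 and 2 apply.

(ii) Place an auxiliary Dubins car $Q$ at distance $\delta\le\phi_d/2$ straight ahead of $P$, with the same heading and a cone of half-angle $\phi_d-\delta$. The function $H$ is continuous in $(q,b,\beta)$, and $2|q|\le L$ on $\mathcal H$. Hence, for small $\delta$, the state of the pair $(Q,E)$ is outside the hiding set of the narrower cone.

Let $Q$ use Proposition 11 once and then Proposition 10 repeatedly. This gives contacts with $Q$'s cone at times $t_n$ as stated. If the evader is seen initially, then for small $\delta$ there is such a contact at time $0$.

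The real pursuer drives straight for time $\delta$ and then follows $Q$, so that $P(t+\delta)=Q(t)$. This strategy has delay $\delta$. Put $\sigma=\frac\delta4\sin\frac{\phi_d}2$. For $0\le s\le\sigma$,
$$z(t_n+s)=\bigl[E(t_n)-Q(t_n)\bigr]+\bigl[P(t_n+\delta)-P(t_n+s)\bigr]+\bigl[E(t_n+s)-E(t_n)\bigr].$$
Project this on the inner unit normal of either edge of $P$'s cone at time $t_n+s$.

- The first term contributes at least $0$, because the axes of the two cones involved differ by at most $\delta$.
- The second is an integral, over a time of at least $\delta/2$, of unit vectors within angle $\delta$ of the axis. It contributes at least $2\sigma$.
- The third contributes at least $-\sigma$.

So the evader is seen. Finally, an initially seen state is outside $\mathcal H$ by Lemma 1. ∎

**Corollary 13.** *The evader can guarantee that it is seen only during a bounded period of time if and only if the initial state is in $\mathcal H$. This set contains every shadow state and has nonempty interior. The largest value of $r$ on it is $L=3\pi/2-\phi_d+\cos\phi_d$.*

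*Proof.* The delayed strategy of Theorem 12(ii) can be played against any evader strategy. This proves the first claim, and with Lemma 2 it shows that shadow states lie in $\mathcal H$. The shadow states given by a single hard turn with $0<\ell<L$ and $|d|<k(\ell)$ form a nonempty open set.

Where $r$ is largest, some inequality in (5) is an equality. By Lemma 3, $r\le\ell+k(\ell)\le L$ there. An evader at distance $L$ straight behind the pursuer, with the same heading, is in a shadow state. ∎

For the half-angle $\phi_d=40^\circ$ used in [1], this distance is about $4.78$ turn radii.

## 7 Discussion of the barrier and the blackout time

### 7.1 The part of the barrier outside the cone

In [1], the usable part of the right edge is $r<\sin(\theta-\phi_d)+\sin\phi_d$. The barrier trajectories issuing from its boundary with $\pi/2+\phi_d<\theta<\pi+2\phi_d$ use the controls $u=1$, $v=-1$. They are among those discarded there for lying outside the cone.

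**Proposition 14.** *A state with $r>0$ and $\phi=\phi_d$ is in $\mathcal H$ if and only if*
$$r=\sin(\theta-\phi_d)+\sin\phi_d,\qquad \pi/2+\phi_d\le\theta<\pi+2\phi_d. \tag{11}$$
*The backward trajectory from such a state with $u=1$, $v=-1$ stays on the boundary of $\mathcal H$ for time $2\pi-\theta$. This arc is part of a periodic trajectory contained in $\mathcal H$.*

*Proof.* Suppose the state is in $\mathcal H$. The directions used in Lemma 1 exclude $q<\beta$. So take $p=\beta$ and put $\gamma=-e\ge\beta$. Then $0=Z\le H=S(\gamma)-\sin\gamma$. Hence $\gamma\le\pi$ and equality holds. As in Lemma 3,
$$r=Z^\perp=-\partial_bH=\cos\beta-\cos\gamma .$$
With $\theta=2\pi-\beta-\gamma$, this is (11).

Conversely, let $\gamma\in(\beta,\pi]$ and $\ell=\beta+\gamma$. Let $p(t)$ oscillate at unit rate between $-\gamma$ and $\gamma$, rising through $\beta$ at $t=0$. Set $E(t)=P(t-\ell)+k(\ell)\mathbf n(\mu)$. The state is periodic and is always a shadow state, so it stays in $\mathcal H$. At $t=0$ we have $Z=0$ and $Z^\perp=\cos\beta-\cos\gamma$, which is the state (11).

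On $[-\ell,0]$ we have $u=1$, $v=-1$ and $a=e$. So (9) vanishes, and $Z=G=H$, with $H$ given by (II). Also $r\cos\omega$ is a positive constant, so the angles are standard.

By (4), $k(\ell)\le2\sin(\ell/2)$ on $[0,2\pi]$, and therefore $H(q,0)\le0$. By (8), only the standard angles can then satisfy (5) outside $\mathcal B$. Thus moving $E$ slightly along $\mathbf n(\mu)$ takes the state out of $\mathcal H$. ∎

In particular, every state of the usable part with $r>0$ lies outside $\mathcal H$. Whatever the pursuer did before, it can start the strategy of Theorem 12(ii) when the game of [1] ends at such a state.

### 7.2 Blackouts can last almost a full turning period

**Proposition 15.** *For every $\phi_d\in(0,\pi/2)$ and $\varepsilon\in(0,\pi)$, there is an initial state in which the evader is seen and from which it can avoid contact throughout $[\varepsilon,2\pi-\varepsilon]$.*

*Proof.* Start from the state (11) with $\gamma=\pi$, and call the direction used there $\mu_0$. Let the evader use Lemma 2 with $\ell=\pi+\beta$ and $d=\sin\beta\;\mathbf n(\mu_0)$.

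A contact at a time $t>0$ forces equality throughout (6). Then $\mu\equiv\mu_0$, and the rearrangement of $\cos p$ equals $k'$. So $\cos p$ attains $-1$ on $[t-\ell,t]$. The interval $I$ of Lemma 2 therefore contains $[\mu-\beta,\mu+\beta]$ and one of $\mu\pm\pi$.

Since $|I|\le\ell$, the pursuer made a single hard turn on $[t-\ell,t]$. As $|p(t)|\le\beta$, this turn started at the heading $\mu_0+\pi$ modulo $2\pi$. After time $-\ell$, that heading cannot recur before time $\pi-\beta$. Hence $t\ge2\pi$.

The pursuer's heading functions on $[0,2\pi]$ form a compact set in the uniform norm. So on $[\varepsilon,2\pi-\varepsilon]$ the evader's distance from the cone has a positive lower bound, independent of the pursuer's control. Translate the evader's initial position into the open cone by less than this bound, and keep the same strategy. ∎

## 8 Conclusions and future work

For two identical Dubins cars with perfect information and a forward cone of half-angle below $\pi/2$, the escape studied in [1] cannot be improved to a permanent one. Either the evader starts in the explicit compact set $\mathcal H$ and need never be seen, or the pursuer can see it again and again, with gaps shorter than two turning periods.

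We did not determine the best bound on these gaps. It lies between $2\pi$ and $7\pi/2+1$. The duration of the sightings that we guarantee depends on the initial state and on $\phi_d$, and the best long-run fraction of time in view is also unknown. Finally, our pursuer uses the state during blackouts. This suffices to defeat every evader strategy, but it leaves open what a pursuer can guarantee with its own sensor alone.
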